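\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,dsfont}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\id}{\mathds{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Lip}{\operatorname{Lip}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Comparative e-backtesting without maximal inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
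\maketitle

\begin{abstract}
A regulator who compares risk forecasts day after day needs an error bound that holds at all dates simultaneously. Jiao, Wang and Zhao obtain such a bound for likelihood-based comparative e-backtests from Ville's inequality. We prove their validity theorem, at full strength, from Markov's inequality at a fixed date. Since a zero bet is admissible, one may assume that an excluded true parameter stays excluded, and then no maximal inequality, optional stopping theorem or telescoping identity is needed. As a complement, we shorten the proofs of their power guarantees, in particular for AR--GARCH losses with an unknown initial variance.
\end{abstract}

\section{Introduction}\label{sec:intro}

Banks report forecasts of risk measures such as Value-at-Risk and Expected Shortfall, and regulators check them against realized losses. A \emph{comparative backtest} asks whether a bank's internal model has a lower or a higher expected score than the regulator's standard model. Because losses arrive daily, the answer should remain reliable however often it is updated.

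\citet{JWZ25}, henceforth JWZ, address this problem in a parametric model. They form a confidence region from a product of likelihood-ratio bets, and declare one forecast better when all parameters in the region agree that it is. Their main result, Theorem 1 of their paper, says that with probability at least $1-\alpha$ the region never loses the true parameter and no declaration is ever wrong.

Their proof checks that the product is a martingale and then cites Ville's inequality. It is brief, but the cited inequality is equivalent to the coverage statement being proved (Appendix \ref{app:ville}). A self-contained version therefore has two probabilistic parts: computing the mean of the product, and passing from a fixed date to the first crossing of the threshold. This paper makes two contributions.
\begin{enumerate}
\item We prove the validity theorem using only the first of these calculations (Theorem \ref{thm:valid}). The theorem allows all predictable bets, including those that quit at the threshold. For such bets the exclusion events increase with time, so a bound at each date is already a bound over all dates.
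\item We give shorter proofs of the two power results of JWZ for fitted auxiliary densities, with a slightly stronger conclusion (Propositions \ref{prop:power} and \ref{prop:garch}). The proof of Theorem \ref{thm:valid} does not depend on this part.
\end{enumerate}
The first contribution removes one step from an argument that was already short, and the idea of quitting at a threshold is classical. Our observation is that here quitting needs no separate justification.

Section \ref{sec:pre} recalls the procedure and Section \ref{sec:com} states the results. Appendix \ref{app:tech} collects technical details, and Appendix \ref{app:proofs} contains the proofs.

\subsection{Literature review}

Comparative backtests and their three-zone reports originate with \citet{FZG16} and \citet{NZ17}. \citet{HZ22} and \citet{CR24} compared forecasts sequentially; \citet{WWZ26} brought e-values to backtesting; \citet{WY26} treated Expected Shortfall forecasts reported without a Value-at-Risk. The regions of JWZ adapt the running likelihood regions of \citet{WRB20}, who used Markov's inequality for their fixed-sample regions and Ville's inequality for their sequential ones.

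The inequality of \citet{V39} has several short proofs. \citet{W45} changed measure on the events of first crossing; the textbook proof uses optional stopping \citep{D53}; \citet{OY06} obtained Doob's form of the inequality from an auxiliary supermartingale; \citet{G14}, following \citet{ABPST13}, integrated a pathwise inequality. Recently, \citet{DKD26} derived an exact identity by telescoping the stopped process. The proofs by stopping are the closest to ours. The gambler who stops on reaching a target goes back to Ville and is a standard device in game-theoretic probability \citep{SV19}.

Our power proofs follow the outline of JWZ, which is a consistency argument in the style of \citet{W49}. We keep their concavity bound, their comparison with a stationary volatility filter \citep[see also][]{FZ04}, and their use of the first observation to bound the initial variance. The changes are in Lemmas \ref{lem:erg} and \ref{lem:init}.

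\section{Preliminaries}\label{sec:pre}

\subsection{Losses, forecasts, and score differences}

Let $\T=\{0,1,\dots,T\}$ for a finite horizon $T$, let $\T=\{0,1,\dots\}$ for $T=\infty$, and put $\T_+=\T\setminus\{0\}$. The real-valued losses $(L_t)_{t\in\T_+}$ are adapted to a filtration $(\cF_t)_{t\in\T}$. A sequence is \emph{predictable} if its $t$-th term is $\cF_{t-1}$-measurable; for densities, measurability is joint in all arguments.

The model is a predictable family of distributions $Q_{t,\theta}$, $\theta\in\Theta$, with strictly positive densities $q_{t,\theta}$. It is correctly specified if
\begin{equation}\label{eq:model}
\p(L_t\in\mathrm dx\mid\cF_{t-1})=q_{t,\theta_0}(x)\dd x,\qquad t\in\T_+,
\end{equation}
for some $\theta_0\in\Theta$, which is allowed to be random and $\cF_0$-measurable.

The internal forecasts $R_t$ and the standard forecasts $R_t^*$ are predictable and are compared by a scoring function $S$. Put $D_t(x)=S(x,R_t)-S(x,R_t^*)$. As in JWZ, score differences are integrable under all distributions considered, but they need not be bounded. For $s<t$ in $\T$, let
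\[
\Delta_{s,t}=\frac1{t-s}\sum_{u=s+1}^t\E[D_u(L_u)\mid\cF_{u-1}],\qquad
\Delta_{s,t}(\theta)=\frac1{t-s}\sum_{u=s+1}^t\int_\R D_u\dd Q_{u,\theta}.
\]
Under \eqref{eq:model}, almost surely $\Delta_{s,t}=\Delta_{s,t}(\theta_0)$ for all of the countably many pairs $s<t$.

\subsection{Likelihood ratios and confidence regions}

Take any predictable probability densities $q_t$, the \emph{auxiliary densities}, and any predictable $\lambda_t\in[0,1]$, the \emph{betting parameters}. For $\alpha\in(0,1)$ and $t\in\T$, define
\begin{equation}\label{eq:E}
E_t(\theta)=\prod_{u=1}^t\left(1-\lambda_u+\lambda_u\frac{q_u(L_u)}{q_{u,\theta}(L_u)}\right),\qquad
\cC_t=\{\theta\in\Theta:E_t(\theta)<1/\alpha\},
\end{equation}
where the empty product is $1$. The score bounds, taken to be measurable as in JWZ, are
\begin{equation}\label{eq:bounds}
\underline\Delta_{s,t}=\inf_{\theta\in\cC_{t-1}}\Delta_{s,t}(\theta),\qquad
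\overline\Delta_{s,t}=\sup_{\theta\in\cC_{t-1}}\Delta_{s,t}(\theta).
\end{equation}
They are set to $-\infty$ and $\infty$, respectively, when $\cC_{t-1}$ is empty. The report for the period $(s,t]$ is \emph{red} if $\underline\Delta_{s,t}>0$, \emph{green} if $\overline\Delta_{s,t}<0$, and \emph{yellow} otherwise.

\section{Guarantees for comparative e-backtests}\label{sec:com}

\subsection{Obtaining anytime validity from a fixed date}

The following is Theorem 1 of JWZ, with the same hypotheses and conclusions.

\begin{theorem}\label{thm:valid}
Under \eqref{eq:model}, for all predictable auxiliary densities and betting parameters,
\begin{equation}\label{eq:cover}
\p(\theta_0\in\cC_t\text{ for all }t\in\T)\ge1-\alpha
\end{equation}
and
\begin{equation}\label{eq:direction}
\p\left(\exists\,0\le s<t:\ \Delta_{s,t}\le0<\underline\Delta_{s,t}\ \text{ or }\ \overline\Delta_{s,t}<0\le\Delta_{s,t}\right)\le\alpha.
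\end{equation}
\end{theorem}

Bets placed after the first exclusion of $\theta_0$ have no bearing on the event in \eqref{eq:cover}, so the proof sets them to zero. The new bets depend on $\theta_0$. This is harmless, since they serve only to evaluate a probability and the regulator's procedure is unchanged.

The resulting product is the familiar stopped process. The usual order is to compute the mean of the product, stop it, and then prove that stopping preserves the mean. We stop first. The stopped process is again a product of the form \eqref{eq:E}, so one calculation suffices. Table \ref{tab:routes} lists what each of the known routes adds to that calculation.

\begin{table}[htbp]
\centering\small
\begin{tabular}{ll}
\toprule
Route to \eqref{eq:cover} & Further calculation with expectations\\
\midrule
JWZ, with the textbook proof of Ville's inequality & Optional stopping theorem\\
\citet{W45} & Change of measure at each crossing date\\
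\citet{OY06} & Verification of a second supermartingale\\
\citet{G14} & Mean of a martingale transform\\
\citet{DKD26} & Mean of the telescoped stopped process\\
This paper & None\\
\bottomrule
\end{tabular}
\caption{Calculations needed besides the conditional mean of one factor in \eqref{eq:E}, a Markov-type bound, and a monotone limit of events.}
\label{tab:routes}
\end{table}

\begin{remark}
On the event in \eqref{eq:cover} no report is false, however the periods are selected. The proportion of false reports is therefore bounded at all dates by the indicator of the complementary event. Taking expectations gives the uniform false discovery rate bound $\alpha$ for the resetting scheme (Proposition 2 of JWZ).
\end{remark}

\subsection{Obtaining power from fitted auxiliary densities}\label{sec:power}

Let $T=\infty$ and $\lambda_t=\lambda\in(0,1)$. Take $q_t=q_{t,\widehat\theta_{t-1}}$, where the estimators $\widehat\theta_t\in\Theta$ are adapted and nearly maximize the likelihood:
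\begin{equation}\label{eq:fit}
\sup_{\theta\in\Theta}\sum_{u=1}^t\log\frac{q_{u,\theta}(L_u)}{q_{u,\widehat\theta_t}(L_u)}=o(t)\quad\text{a.s.}
\end{equation}
Write $d_u(\theta)=\int D_u\dd Q_{u,\theta}-\int D_u\dd Q_{u,\theta_0}$. From now on, the supremum of a non-negative function over the empty set is $0$.

\begin{proposition}\label{prop:power}
Under \eqref{eq:model}, \eqref{eq:fit} and Assumption \ref{as:stat} in Appendix \ref{app:assum},
\begin{equation}\label{eq:power}
\sup_{\theta\in\cC_{t-1}}\frac1t\sum_{u=1}^t|d_u(\theta)|\to0\quad\text{a.s.}
\end{equation}
\end{proposition}

If $\cC_{t-1}\ne\varnothing$, the left side of \eqref{eq:power} dominates $|\underline\Delta_{0,t}-\Delta_{0,t}|$ and $|\overline\Delta_{0,t}-\Delta_{0,t}|$. Both errors thus tend to zero almost surely on the event that the regions are eventually non-empty, which has probability at least $1-\alpha$ by \eqref{eq:cover}. This is Proposition 3 of JWZ. Since the absolute values in \eqref{eq:power} are inside the sum, the same holds uniformly over all periods $(s,t]$ whose length is at least a fixed fraction of $t$.

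Appendix \ref{app:garch} states the corresponding result for AR--GARCH losses, where $\Theta$ is not compact. For that model JWZ introduce a second initialized filter and bound its growth by the Borel--Cantelli lemma. We need neither step, because the ergodic theorem already controls the relevant sums.

\section{Conclusion}

The products used in comparative e-backtests form a class that is closed under stopping. For this reason their anytime validity follows from Markov's inequality at a fixed date. The same reduction applies to any betting procedure whose fixed-date guarantee holds for all predictable bets and in which a zero bet leaves the capital unchanged. Correct specification of the conditional model is still required, as it is in JWZ.

\appendix

\section{Additional technical details}\label{app:tech}

\subsection{Assumptions for the power guarantee}\label{app:assum}

The next assumption combines Assumption 1 of JWZ with the moment conditions in their Proposition 3. In this stationary setting $\theta_0$ is non-random.

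\begin{assumption}\label{as:stat}
The set $\Theta$ is a compact subset of a Euclidean space, and the sequence $(L_t,R_t,R_t^*,(q_{t,\theta})_{\theta\in\Theta})$ is stationary and ergodic. Almost surely, $\log q_{1,\theta}(L_1)$ and $\int D_1\dd Q_{1,\theta}$ are continuous in $\theta$. Moreover,
\[
\E\Big[\sup_{\theta\in\Theta}|\log q_{1,\theta}(L_1)|\Big]<\infty,\qquad
\E\Big[\sup_{\theta\in\Theta}\int_\R|D_1-D_1(0)|\dd Q_{1,\theta}\Big]<\infty.
\]
\end{assumption}

Like JWZ, we use the uniform ergodic theorem \citep{R62} for the power results: if $(g_u)$ is a stationary ergodic sequence of random continuous functions on a compact metric space and $\E[\sup|g_1|]<\infty$, then $t^{-1}\sum_{u\le t}g_u\to\E[g_1]$ uniformly, almost surely.

\subsection{AR--GARCH losses with an unknown initial variance}\label{app:garch}

Fix $0<\varepsilon<1$ and $B>2+\varepsilon$. Let $\theta=(\eta,v)$, where $\eta=(\phi_0,\phi_1,\alpha_0,\alpha_1,\beta_1,\nu,\gamma)$ ranges over the compact set
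\begin{gather*}
|\phi_0|\le B,\quad|\phi_1|\le1-\varepsilon,\quad\alpha_1,\beta_1\ge0,\quad\alpha_1+\beta_1\le1-\varepsilon,\\
\alpha_0,\gamma\in[\varepsilon,B],\quad\nu\in[2+\varepsilon,B],
\end{gather*}
and the initial variance $v$ ranges over $[\alpha_0,\infty)$. Let $q_{u,\theta}(x)=\sigma_u^{-1}f((x-\mu_u)/\sigma_u)$, where
\[
\mu_u=\phi_0+\phi_1L_{u-1},\qquad\sigma_1^2=v,\qquad\sigma_{u+1}^2=\alpha_0+\alpha_1(L_u-\mu_u)^2+\beta_1\sigma_u^2,
\]
and $f$ is the standardized skewed-t density of \citet{FS98}:
\[
f(z)=\kappa\left(1+\frac{k^2y^2}{\nu-2}\right)^{-(\nu+1)/2},\qquad y=bz+m,\qquad k=\gamma\id_{\{y<0\}}+\gamma^{-1}\id_{\{y\ge0\}}.
\]
The constants $\kappa>0$, $b>0$ and $m$ depend continuously on $(\nu,\gamma)$ and give mass one, mean zero and variance one. Fixing $\gamma=1$ gives the Student model. We have $z(\log f)'(z)=-(\nu+1)k^2y(y-m)/(\nu-2+k^2y^2)$. By compactness, one constant $c\ge1$ therefore satisfies
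\begin{equation}\label{eq:f}
f(z)\le c,\qquad|\log f(z)|\le c(1+z^2),\qquad|z(\log f)'(z)|\le c
\end{equation}
for all $z$ and $\eta$.

\begin{proposition}\label{prop:garch}
Let the losses follow the stationary version of this model with parameter $\eta_0$. Assume that losses and forecasts are jointly stationary and ergodic, and that the Lipschitz constant of $D_1$ satisfies $\E[\Lip(D_1)^2]<\infty$. Then a joint maximum likelihood estimator of $(\eta,v)$ exists. For this estimator, and for any other satisfying \eqref{eq:fit}, the procedure of Section \ref{sec:power} satisfies \eqref{eq:power} with $\cC_{t-1}$ replaced by $\bigcap_{u<t}\cC_u$.
\end{proposition}

Intersecting the regions does not change the event in \eqref{eq:cover}. By the discussion after Proposition \ref{prop:power}, this result therefore contains Proposition A.1 of JWZ.

\subsection{Relation to Ville's inequality}\label{app:ville}

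Ville's inequality states that $\p(\exists\,t:M_t\ge1/\alpha)\le\alpha$ for a non-negative martingale with $M_0=1$. It implies \eqref{eq:cover}. We record the converse only to explain why we count its proof as part of a proof of Theorem \ref{thm:valid}.

Put $X_t=M_t/M_{t-1}$ with $0/0=1$. Adjoin iid uniform variables $\xi_t$, independent of everything else, and reveal $\xi_t$ at date $t$. Let $F_t$ be the conditional distribution function of $X_t$ given $\cF_{t-1}$, and set $U_t=F_t(X_t-)+\xi_t\{F_t(X_t)-F_t(X_t-)\}$. Then $U_t$ is uniform given $\cF_{t-1}$, and $X_t=F_t^{-1}(U_t)$ a.s.\ \citep{R09}. With $\Phi$ and $\varphi$ the standard normal distribution function and density, take
\[
L_t=\Phi^{-1}(U_t),\qquad q_{t,\theta_0}=\varphi,\qquad q_t(x)=F_t^{-1}(\Phi(x))\varphi(x),\qquad\lambda_t=1.
\]
Then \eqref{eq:model} holds, $\int q_t=\E[X_t\mid\cF_{t-1}]=1$, and $E_t(\theta_0)=M_t$. Hence \eqref{eq:cover} is Ville's inequality for $(M_t)$.

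\section{Proofs of the results}\label{app:proofs}

\subsection{Validity}

\begin{proof}[Proof of Theorem \ref{thm:valid}]
Write $E_t=E_t(\theta_0)$ and let $A$ be the event in \eqref{eq:cover}. The bets $\lambda_t\id_{\{\max_{u<t}E_u<1/\alpha\}}$ are predictable, and they give the same product up to and including the first date at which $E_t\ge1/\alpha$. They thus give the same event $A$, and we may use them as $\lambda_t$ to compute $\p(A)$. The product is now constant from that date on, so the events $\{E_t\ge1/\alpha\}$ increase with $t$.

By \eqref{eq:model}, the $t$-th factor of $E_t$ has conditional mean $1-\lambda_t+\lambda_t\int q_t=1$ given $\cF_{t-1}$. The factors are non-negative, so $\E[E_t]=\E[E_{t-1}]=\dots=1$, and Markov's inequality gives
\[
\p(A^c)=\sup_{t\in\T}\p(E_t\ge1/\alpha)\le\alpha.
\]
This is \eqref{eq:cover}. On $A$, all the original regions contain $\theta_0$, so \eqref{eq:bounds} gives $\underline\Delta_{s,t}\le\Delta_{s,t}\le\overline\Delta_{s,t}$ for all $s<t$, almost surely. This rules out both errors in \eqref{eq:direction}.
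\end{proof}

\subsection{Power}

Put
\[
\ell_u(\theta)=\log\frac{q_{u,\theta_0}(L_u)}{q_{u,\theta}(L_u)},\qquad
\Lambda_t(\theta)=\sum_{u=1}^t\ell_u(\theta),\qquad
\rho_t=\sum_{u=1}^t\ell_u(\widehat\theta_{u-1}).
\]
Concavity gives $\log(1-\lambda+\lambda x)\ge\lambda\log x$, and hence $\log E_t(\theta)\ge\lambda\{\Lambda_t(\theta)-\rho_t\}$. From \eqref{eq:fit} at $\theta=\theta_0$ and from this bound, respectively,
\begin{equation}\label{eq:two}
\Lambda_t(\widehat\theta_t)\le o(t)\quad\text{a.s.},\qquad\quad
\Lambda_t(\theta)\le\rho_t+\lambda^{-1}\log(1/\alpha)\quad\text{for }\theta\in\cC_t.
\end{equation}
A single modulus controls both the likelihood errors and the score errors.

\begin{lemma}\label{lem:erg}
Under \eqref{eq:model} and Assumption \ref{as:stat}, let
\[
K(\theta)=\E[\ell_1(\theta)],\qquad w_u(\delta)=\sup_{\theta:\,K(\theta)\le\delta}\{|\ell_u(\theta)|+|d_u(\theta)|\},\quad\delta\ge0.
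\]
Then $K\ge0$, and the following hold outside a single null set:
\begin{enumerate}[(i)]
\item $\Lambda_t(\theta)=tK(\theta)+o(t)$ uniformly in $\theta$;
\item $\sum_{u\le t}w_u(\delta_u)=o(t)$ and $\sum_{u\le t}w_u(\delta_t)=o(t)$ for every non-negative sequence $\delta_t\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Subtracting the constant $D_1(0)$ from $D_1$ does not change $d_1$. Hence $\ell_1$ and $d_1$ are continuous with integrable supremum norms. It follows that $K$ is continuous, and (i) is the uniform ergodic theorem.

By \eqref{eq:model}, $K(\theta)$ is the expected Kullback--Leibler divergence between $Q_{1,\theta_0}$ and $Q_{1,\theta}$. So $K\ge0$, and $K(\theta)=0$ forces $Q_{1,\theta}=Q_{1,\theta_0}$ and $\ell_1(\theta)=d_1(\theta)=0$ a.s. Applying this on a countable dense subset of $\{K=0\}$ gives $w_1(0)=0$ a.s. As $\delta\downarrow0$, the compact sets $\{K\le\delta\}$ decrease to $\{K=0\}$. Thus $w_1(\delta)\downarrow0$, and $\E[w_1(\delta)]\to0$ by dominated convergence.

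Almost surely, $t^{-1}\sum_{u\le t}w_u(1/j)\to\E[w_1(1/j)]$ for every integer $j\ge1$. Eventually $\delta_t\le1/j$, so each sum in (ii), divided by $t$, has upper limit at most $\E[w_1(1/j)]$. Let $j\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:power}]
The first bound in \eqref{eq:two} and Lemma \ref{lem:erg}(i) give $K(\widehat\theta_t)\to0$. Part (ii) with $\delta_u=K(\widehat\theta_{u-1})$ then gives $\rho_t=o(t)$. The second bound in \eqref{eq:two} and part (i) now give $\sup_{\cC_t}K\to0$. Part (ii) with $\delta_t=\sup_{\cC_{t-1}}K$ proves \eqref{eq:power}.
\end{proof}

We turn to the setting of Proposition \ref{prop:garch}. Extend the losses to a two-sided stationary sequence. A superscript $\circ$ marks quantities computed from the stationary filter
\[
\sigma_u^{\circ2}=\frac{\alpha_0}{1-\beta_1}+\alpha_1\sum_{j\ge0}\beta_1^j(L_{u-1-j}-\mu_{u-1-j})^2.
\]
They depend on $\eta$ only. The true initial variance is $\sigma_1^{\circ2}(\eta_0)$, so $q_{u,\theta_0}=q^\circ_{u,\eta_0}$.

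The stationary family meets Assumption \ref{as:stat}. Indeed, $\alpha_1+\beta_1<1$ and $|\phi_1|<1$ imply $\E[L_0^2]<\infty$, and the series for $\sigma_1^{\circ2}$ is dominated term by term by the integrable variable
\[
W=B/\varepsilon+3\sum_{j\ge0}(1-\varepsilon)^j(B^2+L_{-j}^2+L_{-j-1}^2).
\]
Hence $\sigma_1^{\circ2}$ is continuous in $\eta$ and lies in $[\varepsilon,W]$. By \eqref{eq:f}, the continuous function $\log q^\circ_{1,\eta}(L_1)$ is bounded in absolute value by a multiple of $1+W+L_0^2+L_1^2$. Also,
\[
\int_\R|D_1-D_1(0)|\dd Q^\circ_{1,\eta}\le\Lip(D_1)\big(B+|L_0|+\sqrt W\big),
\]
which is integrable by Cauchy--Schwarz. On each path the laws $Q^\circ_{1,\eta}$ are weakly continuous in $\eta$, by Scheff\'e's lemma, and have bounded second moments. Since $D_1$ is Lipschitz, $\int D_1\dd Q^\circ_{1,\eta}$ is continuous too.

Lemma \ref{lem:erg} does not use predictability of the forecasts, so we may apply it to this family with the filtration generated by all past losses. We write $K(\eta)=\E[\ell_1^\circ(\eta)]$. It remains to control the effect of $v$. Put
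\[
r_u(\theta)=\log\frac{q_{u,\theta}(L_u)}{q^\circ_{u,\eta}(L_u)},\qquad a_u=\beta_1^{u-1}v/\varepsilon,
\]
with $0^0=1$, so that $a_1\ge1$.

\begin{lemma}\label{lem:init}
There is an almost surely finite $C$ such that, for all $\theta\in\Theta$ and $u,t\ge1$,
\[
|\sigma_u-\sigma_u^\circ|+|r_u(\theta)|\le Ca_u,\qquad\quad
\sum_{u=1}^tr_u(\theta)\le C-\frac14\log a_1.
\]
\end{lemma}

\begin{proof}
Both filters obey the same recursion, so $|\sigma_u^2-\sigma_u^{\circ2}|=\beta_1^{u-1}|v-\sigma_1^{\circ2}|\le(\varepsilon+W)a_u$. Both variances are at least $\varepsilon$. On this range $\sigma$ and $\log\{\sigma^{-1}f(x/\sigma)\}$ are Lipschitz functions of $\sigma^2$, uniformly in $x$ and $\eta$, by \eqref{eq:f}. This proves the first bound with some finite $C_0$.

Let $n$ be the largest $u\le t$ with $a_u\ge1$. The terms with $n<u\le t$ sum to at most $C_0/\varepsilon$, by the first bound and a geometric series. For $u\le n$, the inequalities $f\le c$ and $\sigma_u^2\ge\varepsilon a_u$ give
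\[
r_u(\theta)\le G_u-\tfrac12\log a_u,\qquad G_u=\log(c/\sqrt\varepsilon)+\sup_\eta|\log q^\circ_{u,\eta}(L_u)|.
\]
By the ergodic theorem, $C_1=C_0/\varepsilon+\sup_{j\ge1}j^{-1}\sum_{u\le j}G_u$ is finite a.s. The numbers $\log a_1,\dots,\log a_n$ form a non-negative arithmetic progression, so their sum is at least $\frac n2\log a_1$. Therefore
\[
\sum_{u=1}^tr_u(\theta)\le n\left(C_1-\tfrac14\log a_1\right).
\]
If the bracket is non-positive, the second bound follows because $n\ge1$. Otherwise $a_1<e^{4C_1}$, and the first bound shows that the sum is at most $C_0e^{4C_1}/\varepsilon$. Thus $C=C_1+C_0e^{4C_1}/\varepsilon$ works in both cases.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:garch}]
Since $\ell_u(\theta)=\ell_u^\circ(\eta)-r_u(\theta)$, Lemmas \ref{lem:erg}(i) and \ref{lem:init} give, almost surely,
\begin{equation}\label{eq:coercive}
\Lambda_t(\theta)\ge tK(\eta)+\tfrac14\log(v/\varepsilon)-o(t).
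\end{equation}
The first two terms on the right are non-negative, and the error is finite for each $t$ and free of $\theta$. For fixed $t\ge1$, the continuous function $\Lambda_t$ thus tends to infinity with $v$, uniformly in $\eta$, and attains its minimum. A minimizer maximizes the likelihood, so it satisfies \eqref{eq:fit}.

For any fits $\widehat\theta_t=(\widehat\eta_t,\widehat v_t)$ satisfying \eqref{eq:fit}, the bounds \eqref{eq:two} and \eqref{eq:coercive} give $K(\widehat\eta_t)\to0$ and $\log\widehat v_t=o(t)$. Hence
\[
|\rho_t|\le\sum_{u=1}^t|\ell_u^\circ(\widehat\eta_{u-1})|+\frac C\varepsilon\sum_{u\ge1}(1-\varepsilon)^{u-1}\widehat v_{u-1}=o(t),
\]
by Lemma \ref{lem:erg}(ii) and the root test. Using \eqref{eq:two} and \eqref{eq:coercive} again, we get $\sup_{\theta\in\cC_t}K(\eta)\to0$. Lemma \ref{lem:erg}(ii) now gives \eqref{eq:power} with $d_u^\circ(\eta)$ in place of $d_u(\theta)$.

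For $t\ge2$ the intersection $\bigcap_{u<t}\cC_u$ lies in $\cC_1$. There $0<\alpha\lambda q_1(L_1)<q_{1,\theta}(L_1)\le c/\sqrt v$, so $v$ is at most some finite $\bar v$ that does not depend on $\theta$. Writing $Q_{u,\theta}$ and $Q^\circ_{u,\eta}$ in terms of the same unit-variance innovation, we obtain on $\cC_1$
\[
|d_u(\theta)-d_u^\circ(\eta)|\le\Lip(D_u)\,|\sigma_u-\sigma_u^\circ|\le\frac{C\bar v}\varepsilon(1-\varepsilon)^{u-1}\Lip(D_u).
\]
The series $\sum_u(1-\varepsilon)^{u-1}\Lip(D_u)$ has finite expectation and hence converges a.s. These differences therefore contribute $O(1/t)$ to \eqref{eq:power}.
\end{proof}

\end{document}
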